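\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\ti}{2\to\infty}

\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{An Elementary Proof of the Error Bounds for Predictive Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive Subsampling (\texttt{PredSub}), due to Kumar, Tang and Sengupta, embeds a network on $n$ vertices using the eigenvectors of a random subgraph on $m$ vertices. Its error analysis depends on leave-one-out eigenvector theory and on a sharp spectral norm bound for sparse graphs. We replace both by one lemma on powers of the noise matrix, proved by a two-term recursion for weighted walks. The only results we quote are the inequalities of Weyl and Hoeffding. Under the original assumptions, we obtain the Frobenius rate $\sqrt{n/m}$ and a two-to-infinity bound that equals the stated rate $\sqrt{(\log n)/m}$ whenever the expected degree in the subgraph is $\Omega(\log n)$. In the remaining cases allowed by the assumptions, we show that the stated two-to-infinity rate is false and that our bound has the correct order.
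\end{abstract}

{\small\textbf{Keywords:} Generalized random dot product graph; Adjacency spectral embedding; Out-of-sample embedding; Two-to-infinity norm; Moment method.}

\section{Introduction}

Spectral embeddings are a standard tool for inference with network data, and many of their uses require an error bound that holds at all vertices simultaneously. For large networks, \citet{kts} proposed the \texttt{PredSub} estimator, which embeds a random subgraph on $m$ of the $n$ vertices and then locates every other vertex from its edges into that subgraph. Their main result (their Theorem~1) gives the rate $\sqrt{(\log n)/m}$ in two-to-infinity norm, and its companion (their Theorem~2) gives the rate $\sqrt{n/m}$ in Frobenius norm.

Although the estimator is simple, the proof of these rates has substantial prerequisites. It invokes Theorem~3.2 and Lemmas~B.3 and~B.5 of \citet{xie}, whose analysis uses the leave-one-out method. It also needs the spectral norm bound of \citet{leirinaldo}, the matrix Bernstein inequality, and the Davis--Kahan theorem. The difficulty is that the eigenvectors depend on the noise, while the expected degree in the subgraph, of order $\mu$ say, may be an arbitrarily small multiple of $\log m$.

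We give a proof that needs none of these tools. Let $E$ be the noise matrix of the subgraph. There are three steps: (1) bound $\|E^ku\|_\infty$ for deterministic $u$ by counting walks, which bounds $\|E\|$ at the same time; (2) sum a geometric series to pass from deterministic vectors to the eigenvectors; (3) express the estimation error through these eigenvectors by one identity that covers all $n$ vertices.

The new idea is in the first step. A family of walks contributes to a moment of $E$ only if it repeats edges at least as often as it introduces them. We may therefore multiply the weight of each repetition by a factor $\theta\ge1$, divide the weight of each introduction by $\theta$, and drop the constraint. What remains obeys a Fibonacci-type recursion, because naming a repeated edge determines two consecutive vertices of the walk. No enumeration of graphs or partitions is needed.

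Our first contribution is this proof. The second is a correction: Theorem~1 of \citet{kts} is not true in the whole range of its assumptions. We show that it holds if and only if $\mu=\Omega(\log n)$. We thus prove it in every case in which it is true, and the same argument gives the sharp rate in the other cases. Their Theorem~2 is proved exactly as stated.

Earlier work on rowwise eigenvector bounds follows two routes. The leave-one-out route \citep{afwz,lei,xie} reaches logarithmic degrees. It compares the matrix with one auxiliary matrix per vertex, and it takes a spectral norm bound and a row concentration inequality as inputs. The series route, which is our second step, was developed by \citet{ekyy}, \citet{ebw} and \citet{ctp}, and the last of these is the work closest to ours. The bounds of \citet{ebw} and \citet{ctp} require $\mu\gg(\log m)^{2\xi}$ for some $\xi>1$, have $(\log m)^\xi$ in place of $\sqrt{\log m}$, and use a separate spectral norm bound. \citet{ccf} obtain the factor $\sqrt{\log m}$ by a series argument for a rank-one signal in asymmetric noise, under a condition that corresponds to $\mu\ge C\log m$ with $C$ large. To our knowledge, the series route has not previously been carried out for symmetric noise under the sole sparsity condition $\mu=\Omega(\log m)$. Out-of-sample embedding itself was studied by \citet{tpp} and \citet{levin}.

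Section~\ref{sec:method} recalls the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} contains a brief discussion. Complete proofs are given in the Appendix.

\section{Methodology}\label{sec:method}

The model and the estimator in this section are those of \citet{kts}.

\subsection{Notations}

For a matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\|M\|_{\ti}$ for its spectral norm, its Frobenius norm and the largest Euclidean norm of its rows, and $\sigma_k(M)$ for its $k$th largest singular value. The symbol $\|\cdot\|_*$ stands for either $\|\cdot\|_F$ or $\|\cdot\|_{\ti}$; both satisfy $\|MM'\|_*\le\|M\|_*\|M'\|$. If $M$ is $n\times n$ and $S\subseteq[n]$, then $M_{\cdot S}$ consists of the columns indexed by $S$, and $M_S$ is the principal submatrix. We put $I_{p,q}:=\mathrm{diag}(I_p,-I_q)$ and denote the orthogonal group by $\mathbb{O}(d)$.

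A bound holds \emph{with high probability} if, for every $c>0$, it holds with probability at least $1-m^{-c}$ for all large $n$, with constants that may depend on $c$. As in \citet{kts}, $Z=\order_p(r_n)$ means that $|Z|\le Cr_n$ with high probability. The symbol $\lesssim$ hides a constant depending only on $c$, $d$ and the constants in the assumptions below.

\subsection{Statistical framework}

Let $P\in[0,1]^{n\times n}$ be symmetric of fixed rank $d=p+q$, with $p$ positive and $q$ negative eigenvalues. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. This is the generalized random dot product graph, written $A\sim\mathrm{GRDPG}_{p,q}(P)$. The proofs are unchanged if independent self-loops are allowed.

\subsection{Estimation with \texttt{PredSub}}

\begin{enumerate}
\item \textbf{Subsampling:} Draw a uniformly random $m$-element set $S\subseteq[n]$, independently of $A$.
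\item \textbf{Subgraph inference:} Let the diagonal matrix $\hat\Lambda$ hold the $d$ eigenvalues of $A_S$ of largest modulus, with the $\hat p$ positive ones first, and let $\hat U$ hold corresponding orthonormal eigenvectors. Put $\hat X_S:=\hat U|\hat\Lambda|^{1/2}$.
\item \textbf{Predictive estimation:} Put $\hat X_{S^c}:=A_{S^c,S}\hat X_S(\hat X_S^\top\hat X_S)^{-1}I_{\hat p,d-\hat p}$.
\end{enumerate}
The estimator $\hat X_{PS}\in\R^{n\times d}$ collects these rows, which we keep in the original vertex order, and $\hat P_{PS}:=\hat X_{PS}I_{\hat p,d-\hat p}\hat X_{PS}^\top$. The same steps applied to $P$, with the same $S$, define $\Lambda$, $U$ and the target $X_{PS}$. We will see that $\Lambda$ and $\hat\Lambda$ are invertible with high probability.

\begin{remark}
\textbf{One formula for all vertices.} Let $g(x):=\mathrm{sgn}(x)\sqrt{|x|}$. Since $A_S\hat U=\hat U\hat\Lambda$ and $P_SU=U\Lambda$, Steps 2 and 3 combine into
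\begin{equation}\label{eq:one}
\hat X_{PS}=A_{\cdot S}\,\hat U\,g(\hat\Lambda)^{-1},\qquad X_{PS}=P_{\cdot S}\,U\,g(\Lambda)^{-1}.
\end{equation}
This is the Nystr\"om form of the embedding; compare \citet{tpp}.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{Estimation consistency of \texttt{PredSub}}

We work under the four assumptions of \citet{kts}.

\begin{assumption}\label{a1}
$m=\Omega((\log n)^{1+a})$ for a constant $a>0$.
\end{assumption}
\begin{assumption}\label{a2}
$c_1\rho_n\le P_{ij}\le c_2\rho_n$ for all $i,j$, where $0<\rho_n\le1$ and $0<c_1\le c_2\le1$ are constants.
\end{assumption}
\begin{assumption}\label{a3}
$\sigma_1(P)/\sigma_d(P)\le c_0$ for a constant $c_0$.
\end{assumption}
\begin{assumption}\label{a4}
$m\rho_n=\Omega(\log m)$.
\end{assumption}

The implied constant in Assumption~\ref{a4} may be arbitrarily small. For the upper bounds, Assumption~\ref{a1} is used only to ensure that $m\to\infty$. Define
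\[
\mu:=m\rho_n,\qquad \gamma_n:=\sqrt{\frac{\log n}{\mu}},\qquad \psi_n:=\frac{\gamma_n}{\log(1+\gamma_n)}.
\]
Then $\psi_n\ge1$, and $\psi_n$ is bounded exactly when $m\rho_n=\Omega(\log n)$.

\begin{theorem}\label{t1}
Let $A\sim\mathrm{GRDPG}_{p,q}(P)$ and let Assumptions~\ref{a1}--\ref{a4} hold. There is a random $W\in\mathbb{O}(d)$, commuting with $I_{p,q}$, such that
\[
\|\hat X_{PS}W-X_{PS}\|_{\ti}=\order_p\left(\psi_n\sqrt{\frac{\log n}{m}}\right).
\]
In particular, the error is $\order_p(\sqrt{(\log n)/m})$ whenever $m\rho_n=\Omega(\log n)$.
\end{theorem}

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1}--\ref{a4}, the same $W$ satisfies
\[
\|\hat X_{PS}W-X_{PS}\|_F=\order_p\left(\sqrt{\frac nm}\right).
\]
\end{theorem}

The bounds for the probability matrix follow from these two theorems.

\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a4}, $\|\hat P_{PS}-P\|_F=\order_p(\|X_{PS}\|_F\sqrt{n/m})$. If also $m\rho_n=\Omega(\log n)$, then $\|\hat P_{PS}-P\|_{\ti}=\order_p(\|X_{PS}\|_{\ti}\sqrt{(n\log n)/m})$.
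\end{corollary}

\subsection{Sharpness of the two-to-infinity bound}

Theorem~1 of \citet{kts} is stated without the factor $\psi_n$. The next result, which is not used in the proofs of the upper bounds, shows that this factor is necessary for every admissible $P$.

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1}--\ref{a4} hold. There is a constant $c_3>0$ such that, along any sequence of $n$ on which $m\rho_n=o(\log n)$,
\[
\prob\left(\min_{W\in\mathbb{O}(d)}\|\hat X_{PS}W-X_{PS}\|_{\ti}\ge c_3\,\psi_n\sqrt{\frac{\log n}{m}}\right)\to1.
\]
Hence the rate $\order_p(\sqrt{(\log n)/m})$ holds if and only if $m\rho_n=\Omega(\log n)$.
\end{theorem}

\begin{remark}
\textbf{An example.} Take $m=\lceil(\log n)^{3/2}\rceil$ and $P_{ij}=\rho_n=(\log m)/m$ for all $i,j$. All four assumptions hold and $\sqrt{(\log n)/m}\to0$. By Theorems~\ref{t1} and~\ref{t3}, the error is of order $(\log n)^{1/4}/(\log\log n)^{3/2}$, which diverges.
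\end{remark}

\begin{remark}
\textbf{Source of the discrepancy.} In bounding the matrices they call $R_{1\pm}$, \citet{kts} keep the term $\sqrt{\rho_n\log n}$ from their Lemma~3 and omit its second term, which is of order $(\log n)/\sqrt m$. The first term dominates the second only when $m\rho_n=\Omega(\log n)$. This condition follows from Assumption~\ref{a4} if $m$ is at least a fixed power of $n$, but not if $m$ is polylogarithmic in $n$.
\end{remark}

\section{Discussion}\label{sec:disc}

The analysis of \texttt{PredSub} does not need the sharp estimate $\|E\|\lesssim\sqrt\mu$. It is enough that each multiplication by $E$ costs a factor $\epsilon\sqrt{\mu\log m}$ with $\epsilon$ as small as we please, and the weighted walk count gives this in the spectral norm and entrywise at once. The count uses only that the off-diagonal noise entries are independent, centered, bounded by one and of variance at most $\rho_n$, so it also applies to bounded edge weights.

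Our argument does not recover the finer remainder bounds and limit theorems of \citet{xie}, which are not needed here. We have not revisited the testing theorems of \citet{kts}. We note only that the proof of their Theorem~4 uses the second bound of Corollary~\ref{cor}, which we have established under the condition $m\rho_n=\Omega(\log n)$.

\clearpage
\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\numberwithin{equation}{section}

We first record the two results that we quote and prove five lemmas. Throughout, Assumptions~\ref{a1}--\ref{a4} are in force and $n$ is large. We write
\[
E:=A_S-P_S,\qquad F:=A_{\cdot S}-P_{\cdot S},\qquad L:=\lceil\log m\rceil,\qquad \alpha:=\frac{c_1}{4c_0}\le\frac14.
\]
Thus $E$ consists of the rows of $F$ indexed by $S$. Both $L$ and $\mu$ tend to infinity, and $\mu/L$ is bounded away from zero.

\begin{result}[Weyl's inequality; see \citealp{hj}]\label{weyl}
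For symmetric matrices $M$ and $M'$ of the same size, the $k$th largest eigenvalues of $M$ and $M'$ differ by at most $\|M-M'\|$, for every $k$.
\end{result}

\begin{result}[\citealp{hoeffding}, Theorem 2 and Section 6]\label{hoeff}
If $y_1,\dots,y_n\in[-B,B]$ have average $\bar y$ and $S$ is a uniformly random $m$-element subset of $[n]$, then for $t>0$,
\[
\prob\Big(\Big|\frac1m\sum_{i\in S}y_i-\bar y\Big|\ge t\Big)\le2\exp\Big(-\frac{mt^2}{2B^2}\Big).
\]
\end{result}

The first lemma is the main step. Separating first traversals of an edge from repeated ones is classical \citep{fk}, and taking a moment of order inversely proportional to $k$ follows \citet{ekyy}. What we add is the weight $\theta$ and the recursion~\eqref{eq:rec}.

\begin{lemma}\label{walk}
Fix $S$ and constants $\epsilon,c>0$, and put $\tau:=\epsilon\sqrt{\mu L}$. There is a constant $C$, not depending on $n$ or $S$, such that for each deterministic $u\in\R^S$, with probability at least $1-m^{-c}$,
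\[
\|E\|\le\tau\qquad\text{and}\qquad\|E^ku\|_\infty\le C\tau^k\|u\|_\infty\quad\text{for all }k\ge0.
\]
\end{lemma}

\begin{proof}
Assume $\|u\|_\infty=1$. Put $\theta:=K\sqrt{\mu/L}$ and $b:=2\sqrt{\mu L}/K$, where the constant $K\ge1$ is so large that $\theta\ge1$ and $e^{c+3}b\le\tau/6$. Fix $i\in S$ and $1\le k\le L$. Let $r$ be the least even integer with $kr\ge L$, so that $kr\le3L$.

\emph{Weights.} Expand $(E^ku)_i^r$ as a sum over $r$-tuples of walks $(w_0,\dots,w_k)\in S^{k+1}$ with $w_0=i$. Read the $kr$ steps of a tuple in order, one walk after another. A step from a vertex to itself is a \emph{loop}. Any other step is \emph{new} if its undirected edge has not occurred earlier in the tuple, and \emph{old} otherwise. Assign the weights
\[
\text{loop: }1,\qquad\text{new: }\rho_n/\theta,\qquad\text{old: }\theta,
\]
and let the weight of a sequence of steps be the product of their weights.

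The expectation of the term belonging to a tuple is at most its weight in absolute value. Indeed, the expectation vanishes if some non-loop edge occurs exactly once. Otherwise $\#\text{old}\ge\#\text{new}$, so the weight is at least $\rho_n^{\#\text{new}}$. This bounds the expectation, since $|E_{jj}|\le1$ and $|\E E_{jl}^h|\le\rho_n$ for $j\ne l$ and $h\ge2$.

\emph{Recursion.} Fix the first few walks of a tuple, possibly none. For $0\le j\le k$, let $z_j$ be the total weight of all choices of the first $j$ steps of the next walk. At most $3L$ edges have been used at any time, so $z_0=1$ and $z_1\le1+\mu/\theta+3L\theta$. For $j\ge2$, we claim that
\begin{equation}\label{eq:rec}
z_j\le(1+\mu/\theta)\,z_{j-1}+(\mu+6L\theta^2)\,z_{j-2}.
\end{equation}
There are three cases for step $j$.
\begin{itemize}
\item It is a loop or new. Given $w_0,\dots,w_{j-1}$, these choices have total weight at most $1+m\rho_n/\theta$.
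\item It is old, and its edge first occurred at step $j-1$. Then $w_j=w_{j-2}$. Given $w_0,\dots,w_{j-2}$, there are at most $m$ choices of $w_{j-1}$, and the two steps together have weight $\rho_n$.
\item It is old, and its edge occurred before step $j-1$, possibly in an earlier walk. Given $w_0,\dots,w_{j-2}$, there are at most $6L$ choices of the ordered pair $(w_{j-1},w_j)$, and the two steps together have weight at most $\theta^2$.
\end{itemize}
This proves \eqref{eq:rec}. Since $K$ is fixed and $L\to\infty$, for large $n$ we have
\[
1+\mu/\theta=1+\tfrac12b\le\tfrac34b,\qquad
\mu+6L\theta^2=(1+6K^2)\mu\le\tfrac14b^2,\qquad
3L\theta=\tfrac32K^2b.
\]
Induction gives $z_j\le Cb^j$ with $C:=3K^2$. Summing over the $r$ walks, from the last to the first, we obtain $\E(E^ku)_i^r\le(Cb^k)^r$.

\emph{Conclusion.} By Markov's inequality,
\[
\prob\big(|(E^ku)_i|>C(\tau/6)^k\big)\le e^{-(c+3)kr}\le m^{-c-3}.
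\]
Apply this to $u$ and to the $m$ coordinate vectors, for all $i\in S$ and $k\le L$. There are at most $m^3$ such events, so with probability at least $1-m^{-c}$ none occurs. This settles the case $k\le L$. It also bounds every entry of $E^L$, so that
\[
\|E\|^L=\|E^L\|\le Cm(\tau/6)^L.
\]
As $(Cm)^{1/L}\le3$ for large $n$, we get $\|E\|\le\tau/2$. Finally, for $k>L$ we have $\|E^ku\|_\infty\le\sqrt m\,(\tau/2)^k\le\tau^k$.
\end{proof}

\begin{lemma}\label{sample}
With high probability, $P_S$ has exactly $p$ positive and $q$ negative eigenvalues, and
\[
\sigma_d(P_S)\ge2\alpha\mu,\qquad P_{\cdot S}=P_{\cdot S}UU^\top,\qquad
\|U\|_{\ti}\lesssim m^{-1/2},\qquad\|X_{PS}\|_{\ti}\lesssim\sqrt{\rho_n}.
\]
\end{lemma}

\begin{proof}
Write $P=U_PD_PU_P^\top$, where $D_P$ is diagonal and $U_P$ has $d$ orthonormal columns. Testing $P$ on the all-ones vector gives $\sigma_1(P)\ge c_1n\rho_n$, so $\sigma_d(P)\ge4\alpha n\rho_n$. As in \citet{kts}, the identity $U_P=PU_PD_P^{-1}$ and the bound $\|P\|_{\ti}\le\sqrt n\rho_n$ give $\|U_P\|_{\ti}\le1/(4\alpha\sqrt n)$.

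Let $V$ consist of the rows of $U_P$ indexed by $S$. Each entry of $\frac nmV^\top V$ is a sample mean of numbers bounded by $(4\alpha)^{-2}$, and the population mean is the corresponding entry of $I_d$. By Result~\ref{hoeff}, with high probability all $d^2$ deviations are at most $1/(2d)$, and then $\sigma_d(V)^2\ge m/(2n)$.

Hence $P_S=VD_PV^\top$ has the same numbers of positive and negative eigenvalues as $D_P$, and $\sigma_d(P_S)\ge\sigma_d(V)^2\sigma_d(P)\ge2\alpha\mu$. The matrices $U$ and $V$ have the same column space, so $P_{\cdot S}=U_PD_PV^\top$ equals $P_{\cdot S}UU^\top$. The last two bounds follow from $U=P_SU\Lambda^{-1}$, Equation~\eqref{eq:one} and $\|P_{\cdot S}\|_{\ti}\le\sqrt m\rho_n$.
\end{proof}

From now on we condition on a set $S$ with the properties in Lemma~\ref{sample}, so that $U$ is deterministic. The next lemma is the series argument of \citet{ekyy}, \citet{ebw} and \citet{ctp}.

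\begin{lemma}\label{eig}
With high probability, $\hat\Lambda$ has $p$ positive and $q$ negative diagonal entries, all with modulus in $[\alpha\mu,2\mu]$, and the other eigenvalues of $A_S$ have modulus less than $\alpha\mu$. On the same event, every unit eigenvector $v$ of $A_S$ whose eigenvalue appears in $\hat\Lambda$ satisfies
\[
\|v\|_\infty\lesssim m^{-1/2},\qquad\|Ev\|_\infty\lesssim\sqrt{\rho_n\log m},\qquad\|Ev\|\le3\|EU\|.
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{a4}, we can fix $\epsilon$ so that $\tau\le\alpha\mu/2$. Apply Lemma~\ref{walk} to the $d$ columns of $U$. The claims about eigenvalues follow from Result~\ref{weyl}, Lemma~\ref{sample} and $\|P_S\|\le\mu$.

Let $A_Sv=\lambda v$ with $|\lambda|\ge\alpha\mu\ge2\tau$. Then $(I-E/\lambda)v=P_Sv/\lambda=U\beta$ for some $\beta\in\R^d$, and the left side shows that $\|\beta\|\le3/2$. Therefore
\[
v=\sum_{k\ge0}\lambda^{-k}E^kU\beta,\qquad Ev=\sum_{k\ge0}\lambda^{-k}E^{k+1}U\beta.
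\]
We have $\|E^kU\beta\|_\infty\lesssim\tau^k/\sqrt m$ uniformly in $k$, and $\|E^{k+1}U\beta\|\le\frac32\tau^k\|EU\|$. Summing the geometric series, whose ratio is at most $1/2$, gives the three bounds.
\end{proof}

We next reduce the estimation error to $E\hat U$ and $F\hat U$. Comparing $\Lambda$ and $\hat\Lambda$ through the entries of $U^\top E\hat U$, and aligning by a polar factor, are standard devices; see \citet{ctp}.

\begin{lemma}\label{align}
On the event of Lemma~\ref{eig}, there is $W\in\mathbb{O}(d)$, commuting with $I_{p,q}$, such that in both norms
\[
\|\hat X_{PS}W-X_{PS}\|_*\le\frac{2\|X_{PS}\|_*\|E\hat U\|_F}{\alpha\mu}+\frac{\|F\hat U\|_*}{\sqrt{\alpha\mu}}.
\]
\end{lemma}

\begin{proof}
Let $H:=U^\top\hat U$ and $Q:=g(\Lambda)Hg(\hat\Lambda)^{-1}$. Substituting $A_{\cdot S}=P_{\cdot S}UU^\top+F$ into \eqref{eq:one} gives
\[
\hat X_{PS}=X_{PS}Q+F\hat Ug(\hat\Lambda)^{-1}.
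\]
Put $R:=E\hat U\hat\Lambda^{-1}=\hat U-U\Lambda H\hat\Lambda^{-1}$. It suffices to find $W$ with $\|QW-I_d\|\le2\|R\|_F$.

With $t_{kl}:=\Lambda_{kk}/\hat\Lambda_{ll}$, we have
\[
(U^\top R)_{kl}=(1-t_{kl})H_{kl},\qquad Q_{kl}=g(t_{kl})H_{kl}.
\]
Define $G_{kl}:=\mathbb{I}\{t_{kl}>0\}H_{kl}$, so that $G$ is block diagonal with blocks of sizes $p$ and $q$. For every real $t$, both $|g(t)-\mathbb{I}\{t>0\}|$ and $|1-\mathbb{I}\{t>0\}|$ are at most $|1-t|$. Hence $\|Q-G\|_F$ and $\|H-G\|_F$ are both at most $\|U^\top R\|_F$. Since $\hat U-UG=(I-UU^\top)R+U(H-G)$, it follows that
\[
\|\hat U-UG\|_F^2=\|(I-UU^\top)R\|_F^2+\|H-G\|_F^2\le\|R\|_F^2.
\]
As $U$ and $\hat U$ preserve lengths, every singular value of $G$ is within $\|R\|_F$ of $1$. Take a singular value decomposition $G=W_1\Sigma W_2^\top$ block by block, and set $W:=W_2W_1^\top$. Then $W$ commutes with $I_{p,q}$, and $\|QW-I_d\|\le\|Q-G\|+\|\Sigma-I_d\|\le2\|R\|_F$.
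\end{proof}

The last lemma is the usual exponential moment bound of \citet{bennett}.

\begin{lemma}\label{mgf}
Let $\xi=\sum_{j=1}^my_j(B_j-\pi_j)$, where the $B_j\sim\mathrm{Bernoulli}(\pi_j)$ are independent, $\pi_j\le\rho_n$, and the $y_j\in[-1,1]$ are deterministic. Then $\E e^{t|\xi|}\le2\exp\{\mu(e^t-1)^2\}$ for all $t>0$.
\end{lemma}

\begin{proof}
For $|x|\le t$, we have $\E e^{x(B_j-\pi_j)}\le\exp\{\pi_j(e^x-1-x)\}$ and $e^x-1-x\le e^t-1-t\le(e^t-1)^2$. Multiply over $j$ and use $e^{t|\xi|}\le e^{t\xi}+e^{-t\xi}$.
\end{proof}

\subsection{Proof of Theorem 1}

Condition on $A_S$ in the event of Lemma~\ref{eig}. Then $\|E\hat U\|_{\ti}\lesssim\sqrt{\rho_n\log m}$, and so $\|E\hat U\|_F\lesssim\sqrt{\mu\log m}$. In the bound of Lemma~\ref{align}, the first term and the rows $i\in S$ of the second term are therefore $\lesssim\sqrt{(\log m)/m}$.

The rows of $F$ outside $S$ are independent of $A_S$. For $i\notin S$ and a column $v$ of $\hat U$, apply Lemma~\ref{mgf} to $\xi=(Fv)_i/\|v\|_\infty$ with $t=\log(1+\gamma_n)$. This gives $\E e^{t|\xi|}\le2n$, so $|\xi|\le(c+2)(\log n)/t$ except with probability $2n^{-c-1}$. By a union bound and $\|v\|_\infty\lesssim m^{-1/2}$, with high probability all such $i$ and $v$ satisfy
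\[
\frac{|(Fv)_i|}{\sqrt\mu}\lesssim\frac{\log n}{\sqrt{m\mu}\,\log(1+\gamma_n)}=\psi_n\sqrt{\frac{\log n}{m}}.
\]
Since $\psi_n\ge1$, the theorem follows. \qed

\subsection{Proof of Theorem 2}

Let $\xi_1,\dots,\xi_\ell$ be independent variables of the form in Lemma~\ref{mgf}, where $\ell\ge m$. We claim that
\begin{equation}\label{eq:sq}
\xi_1^2+\dots+\xi_\ell^2\le2\ell\mu\quad\text{with high probability.}
\end{equation}
Taking $t=\mu^{-1/2}\le1$ gives $\E e^{|\xi_i|/\sqrt\mu}\le2e^4$. The centered variables $\zeta_i:=(\xi_i^2-\E\xi_i^2)/\mu$ therefore have bounded moments of each fixed order. For a fixed integer $h$, only the $\order(\ell^h)$ terms in which no index appears exactly once contribute to $\E(\sum_i\zeta_i)^{2h}$. Thus $\prob(\sum_i\zeta_i>\ell)=\order(\ell^{-h})$. As $h$ is arbitrary and $\E\xi_i^2\le\mu$, this proves \eqref{eq:sq}.

Split $E$ into its diagonal, which has norm at most $1$, and its two strictly triangular parts, each of which has independent rows. Applying \eqref{eq:sq} with $\ell=m$ to each triangular part and each column of $U$ gives $\|EU\|_F\lesssim1+\sqrt{m\mu}\,\|U\|_{\ti}\lesssim\sqrt\mu$. Lemma~\ref{eig} then gives $\|E\hat U\|_F\lesssim\sqrt\mu$.

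Next condition on $A_S$ and let $v$ be a column of $\hat U$. Applying \eqref{eq:sq} with $\ell=n$, and with $\xi_i=0$ for $i\in S$, gives $\sum_{i\notin S}(Fv)_i^2\le2n\mu\|v\|_\infty^2\lesssim n\mu/m$. Hence $\|F\hat U\|_F\lesssim\sqrt{n\mu/m}$ with high probability. Since $\|X_{PS}\|_F\lesssim\sqrt{n\rho_n}$, both terms in Lemma~\ref{align} are $\lesssim\sqrt{n/m}$. \qed

\subsection{Proof of Corollary 1}

Write $X:=X_{PS}$ and $Y:=\hat X_{PS}W-X$. Both $P$ and $XI_{p,q}X^\top$ have the form $U_PMU_P^\top$, and they agree on $S\times S$. The matrix $V$ in Lemma~\ref{sample} has full column rank, so they are equal. In particular,
\[
n\|X\|_{\ti}^2\ge\|X\|_F^2\ge\|P\|\ge c_1n\rho_n.
\]
By Theorems~\ref{t1} and~\ref{t2}, with high probability $\|Y\|_F\lesssim\|X\|_F$, and also $\|Y\|_{\ti}\lesssim\|X\|_{\ti}$ if $\mu=\Omega(\log n)$. Since $\hat p=p$ and $W$ commutes with $I_{p,q}$, we have $\hat P_{PS}-P=YI_{p,q}X^\top+(X+Y)I_{p,q}Y^\top$. In each of the two cases, therefore,
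\[
\|\hat P_{PS}-P\|_*\lesssim\|Y\|_*\|X\|_F+\|X\|_*\|Y\|_F.
\]
Inserting the rates of Theorems~\ref{t1} and~\ref{t2}, with $\|X\|_F\le\sqrt n\|X\|_{\ti}$, gives both claims. \qed

\subsection{Proof of Theorem 3}

We show that some vertex outside $S$ has so many neighbors in $S$ that its estimated position is too long. Along the given sequence, $\mu=o(\log n)$ and $\gamma_n\to\infty$, while $\gamma_n^2\le\log n$. Assumption~\ref{a1} gives $\rho_n\to0$, and Assumption~\ref{a4} gives $m\le n/2$ for large $n$. Put
\[
h:=\left\lfloor\frac{\log n}{8\log\gamma_n}\right\rfloor,\qquad\text{so that}\qquad h\to\infty,\quad h=o(\log n),\quad h/\mu\to\infty.
\]

Condition on $A_S$ in the event of Lemma~\ref{eig}. The largest eigenvalue of $A_S$ has a unit eigenvector $v$ with nonnegative entries, since taking absolute values of the entries does not decrease $v^\top A_Sv$. By Lemma~\ref{eig}, $v$ lies in the column space of $\hat U$ and $\|v\|_\infty\lesssim m^{-1/2}$. Let $T:=\{j\in S:v_j\ge(2m)^{-1/2}\}$. From $1\le\frac12+|T|\,\|v\|_\infty^2$ we get $|T|\ge\delta m$ for a constant $\delta>0$. In particular, $|T|\ge h$ by Assumption~\ref{a1}.

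For $i\notin S$, let $N_i$ be the number of neighbors of $i$ in $T$. The $N_i$ are independent, and each stochastically dominates a $\mathrm{Binomial}(|T|,c_1\rho_n)$ variable. For large $n$ we have $h\le\delta c_1\log n$, and so
\[
\prob(N_i\ge h)\ge\binom{|T|}{h}(c_1\rho_n)^h(1-c_1\rho_n)^m
\ge\Big(\frac{\delta c_1\mu}{h}\Big)^he^{-2\mu}\ge\gamma_n^{-2h}e^{-2\mu}\ge n^{-1/2}.
\]
Hence, with conditional probability at least $1-e^{-\sqrt n/2}$, some $i\notin S$ has $N_i\ge h$. By \eqref{eq:one} and $\|\hat\Lambda\|\le2\mu$, row $i$ of $\hat X_{PS}$ then has norm at least
\[
\frac{\|A_{i,S}\hat U\|}{\sqrt{2\mu}}\ge\frac{A_{i,S}\,v}{\sqrt{2\mu}}\ge\frac{h}{2\sqrt{m\mu}}=\frac{h}{2\mu}\sqrt{\rho_n}.
\]
Row $i$ of $X_{PS}$ has norm $\lesssim\sqrt{\rho_n}$, which is of smaller order because $h/\mu\to\infty$. For every orthogonal $W$ and large $n$, we conclude that
\[
\|\hat X_{PS}W-X_{PS}\|_{\ti}\ge\frac{h}{4\sqrt{m\mu}}\ge c_3\,\psi_n\sqrt{\frac{\log n}{m}}.
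\]
Finally, if $m\rho_n$ is not $\Omega(\log n)$, then $m\rho_n=o(\log n)$ and $\psi_n\to\infty$ along a subsequence, so the rate $\sqrt{(\log n)/m}$ fails. The converse is contained in Theorem~\ref{t1}. \qed

\end{document}
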